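# Sharp Limits on Robust Payoff Distribution in Stochastic Network Games with Small Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network cooperative game, a coalition earns the total weight of the edges between its members. When the weights are only known to lie in intervals, the robust core of Doan and Nguyen consists of the fixed shares of the total payoff that are stable under every realization. Unless one of the $N$ players meets most of the edges, their existence condition certifies a relative error of only $O(1/N)$. We determine how far this can be improved when the weights are non-negative and no player's edges carry more than a fraction $\mu$ of the guaranteed weight or of the error. The relative error can never exceed $1/(3-2\mu)$, and complete graphs attain this bound. Among networks in which each player is linked to at most $d$ earlier players, with $d$ large, the largest tolerable error as $\mu\to0$ is

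$$\frac13-\frac{2}{9\theta}\cdot\frac{\ln d-\frac32\ln\ln d+O(1)}{d},$$

where $\theta=1.256\ldots$ solves $\exp(\theta)=1+2\theta$. Both limits remain valid if the payoffs may be arbitrary functions of the total. Finally, on the complete graph with equal intervals and relative error $1/3+\varepsilon$, where $\sqrt{(\ln N)/N}\le\varepsilon\le1/100$, we show that $\Theta(\varepsilon^2N)$ bits of information besides the total are necessary and sufficient for stability.

## 1 Introduction

The partners in a joint venture usually agree on how to divide its profit before they know what each group of partners is worth. An agreement that refers only to the total profit is easy to enforce, since only one number has to be verified. It may, however, leave some coalition with less than it turns out to be able to earn alone. *How much estimation error can such an agreement survive?*

We study this question for the network games of Deng and Papadimitriou [3], in which all value comes from bilateral relationships. With non-negative weights, each of these games has a non-empty core, because the two ends of every edge can split its weight. Any failure of stability is therefore caused by the restricted form of the agreement.

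Several models of cooperation under uncertainty use agreements of this form. Suijs et al. [14] give each player a side payment and a fraction of the random total, while Timmer et al. [15] use fractions only. Grabisch and Lorenzini [8] survey the area. Doan and Nguyen [5] require fixed fractions to give a core allocation for every characteristic function in an uncertainty set, and call the set of such fractions the robust core. For network games with interval weights, they give a sufficient condition for its non-emptiness in terms of the minimum cut of the nominal network [5, Lemma 1 and condition (19)]. This is the closest earlier result to ours.

Later work has gone in other directions. The published version [6] of that paper concentrates on newsvendor games. Sakr et al. [12] start from the robust core of [5], find it too restrictive for co-investment problems, and bound the probability of stability instead. Pantazis et al. [11] give probabilistic guarantees for allocations computed from samples. To our knowledge, the largest error that network games can tolerate has not been determined, either for fixed fractions or for more general agreements.

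We answer this extremal question for non-negative weights and small players. Our impossibility results cover all policies that choose from a short list of allocations, where the list may depend arbitrarily on the total payoff. Such lists are a form of finite adaptability in robust optimization [1]. The matching examples use only fixed fractions. For sparse networks, the main step is to construct a small random set of players that spans many edges and whose membership indicators are nearly independent. We credit the classical tools in this construction where they are used.

### Contributions and paper outline

Throughout, the weights are non-negative, $\tau$ is the total error divided by the total nominal weight, and $\mu$ is the size of the largest player (Definition 2).

1. Section 2 shows that the condition of [5] certifies only $\tau=O(1/N)$ unless one player meets most of the edges. It then proves that every stable agreement based on the total payoff has $\tau\le1/(3-2\mu)$. Equal shares on the complete graph attain this bound.

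2. Section 3 contains our main result. For $d$-degenerate networks with $d$ large and $\mu\to0$, we determine the largest tolerable error up to $O(1/d)$. It lies below $1/3$ by about $0.177(\ln d)/d$. An explicit network with fixed shares attains this value to the same accuracy, and a bounded number of additional bits does not improve it.

3. Section 4 shows that stability at $\tau=1/3+\varepsilon$, for $0<\varepsilon\le1/100$, requires a list of at least $\frac12\exp(\varepsilon^2/(4\mu))$ allocations on every network. On the complete graph with equal intervals, the exponent has the right order when $\varepsilon^2N\ge\ln N$.

## 2 Stochastic Network Games

### 2.1 Definitions

Let $(\mathcal N,\mathcal E)$ be a simple graph on $\mathcal N=\{1,\dots,N\}$. For $\mathcal T\subseteq\mathcal N$, let $E(\mathcal T)$ be the set of edges with both ends in $\mathcal T$, and let $I(\mathcal T)$ be the set of edges with at least one end in $\mathcal T$. We write $I(i)$ for $I(\{i\})$, and $z(A)$ for the sum of the entries of a vector $\mathbf z$ over a set $A$.

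Given weights $\mathbf w\ge\mathbf 0$, a coalition $\mathcal S$ earns $w(E(\mathcal S))$. The set $\operatorname{core}(\mathbf w)$ consists of the allocations $\mathbf x$ with $x(\mathcal N)=w(\mathcal E)$ and $x(\mathcal S)\ge w(E(\mathcal S))$ for all $\mathcal S$. By taking complements, we can write these inequalities as

$$x(\mathcal T)\le w(I(\mathcal T)),\qquad\forall\,\mathcal T\subseteq\mathcal N.\tag{1}$$

In particular, core allocations satisfy $0\le x_i\le w(I(i))$.

A *stochastic network game* specifies a nominal weight $\bar v_e$ and an error $\delta_e\ge0$ for each edge $e$. Put $\ell_e=\bar v_e-\delta_e$ and $r_e=2\delta_e$. The set of realizations is

$$\mathcal W=\{\mathbf w:\ \ell_e\le w_e\le\ell_e+r_e,\ \forall e\in\mathcal E\}.$$

We make the following assumption throughout.

**Assumption 1.** *We have $\ell_e\ge0$ for all $e\in\mathcal E$, and both $\ell(\mathcal E)$ and $\delta(\mathcal E)$ are positive.*

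**Definition 1** (Doan and Nguyen [5])**.** The *robust core* is the set of vectors $\mathbf y$ such that $w(\mathcal E)\cdot\mathbf y\in\operatorname{core}(\mathbf w)$ for all $\mathbf w\in\mathcal W$.

**Definition 2.** The *relative error* and the *player size* of the game are

$$\tau=\frac{\delta(\mathcal E)}{\bar v(\mathcal E)},\qquad\mu=\max_{i\in\mathcal N}\max\left\{\frac{\ell(I(i))}{\ell(\mathcal E)},\frac{\delta(I(i))}{\delta(\mathcal E)}\right\}.$$

The game is *uniform* if all edges have the same interval.

If $\delta_e=\tau\bar v_e$ for all $e$, then $\mu$ is the largest fraction of the nominal weight carried by the edges of one player. Some restriction on $\mu$ is needed for a non-trivial bound on $\tau$.

**Example 1.** In a star, giving the whole payoff to the centre is stable for all non-negative weights. Here $\mu=1$, and every $\tau<1$ is tolerated.

We will compare fixed shares with a much larger class of agreements.

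**Definition 3.** A *policy of size $M$* assigns to each possible total $W$ a list $\mathcal X(W)$ of at most $M$ allocations. It is *stable* if $\mathcal X(w(\mathcal E))\cap\operatorname{core}(\mathbf w)\ne\emptyset$ for all $\mathbf w\in\mathcal W$.

A policy of size one is an arbitrary function of the total, and a member $\mathbf y$ of the robust core gives the stable policy $\mathcal X(W)=\{W\mathbf y\}$. A policy of size $2^B$ uses the total and $B$ further bits of information about $\mathbf w$. We always discard from $\mathcal X(W)$ any allocation that lies in the core of no realization with total $W$. Thus every $\mathbf x\in\mathcal X(W)$ satisfies

$$x(\mathcal N)=W,\qquad0\le x_i\le\ell(I(i))+r(I(i)),\quad\forall i\in\mathcal N.\tag{2}$$

It is convenient to work with $\rho=r(\mathcal E)/\ell(\mathcal E)$. We have

$$\tau=\frac{\rho}{2+\rho},\tag{3}$$

so $\tau=1/3$ corresponds to $\rho=1$. When constructing uniform games, we scale every interval to $[1,1+\rho]$. In impossibility proofs, we scale so that $\ell(\mathcal E)=1$. Then

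$$r(\mathcal E)=\rho,\qquad\sum_{i\in\mathcal N}\ell(I(i))=2,\qquad\ell(I(i))\le\mu,\qquad r(I(i))\le\rho\mu.$$

Multiplying $\mathbf r$ by a constant in $(0,1)$, with $\boldsymbol\ell$ fixed, reduces $\rho$ and preserves both $\mu$ and the existence of a stable policy of a given size. We call this operation *shrinking*.

### 2.2 The Largest Tolerable Error

We begin with the known sufficient condition. Let $\sigma$ be half the minimum cut weight of the nominal network, and let $y_\sigma(\mathcal S)=(\bar v(E(\mathcal S))+\sigma)/\bar v(\mathcal E)$. Condition (19) of [5] requires, in particular, that

$$\max_{e\in\mathcal E}\delta_e<\frac{\sigma}{\max_{\mathcal S\subsetneq\mathcal N}\big\{|E(\mathcal S)|\cdot|1-y_\sigma(\mathcal S)|+(|\mathcal E|-|E(\mathcal S)|)\cdot|y_\sigma(\mathcal S)|\big\}}.\tag{4}$$

**Proposition 1.** *If the maximum degree $\Delta$ is less than $|\mathcal E|$, then (4) implies*

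$$\tau<\frac{2}{N(1-\Delta/|\mathcal E|)}.$$

**Proof.** Add players to $\mathcal S$ one at a time until $|E(\mathcal S)|\ge(|\mathcal E|-\Delta)/2$ first holds. At that point $|E(\mathcal S)|<(|\mathcal E|+\Delta)/2$, so $\mathcal S\ne\mathcal N$. Since $|1-y|+|y|\ge1$ for every $y$, the denominator in (4) is at least $(|\mathcal E|-\Delta)/2$. The single-player cuts have average weight $2\bar v(\mathcal E)/N$, so $\sigma\le\bar v(\mathcal E)/N$. The claim follows from $\delta(\mathcal E)\le|\mathcal E|\max_e\delta_e$. $\square$

To find the true limit, we need one lemma for each direction.

**Lemma 1.** *Suppose $\ell(\mathcal E)=1$ and $\mathcal X$ is stable. If $1\le W\le1+\rho-r(I(\mathcal T))$, then some $\mathbf x\in\mathcal X(W)$ satisfies $x(\mathcal T')\le\ell(I(\mathcal T'))$ for all $\mathcal T'\subseteq\mathcal T$.*

**Proof.** Fix $w_e=\ell_e$ on $I(\mathcal T)$. As the other weights vary, the total takes every value in $[1,1+\rho-r(I(\mathcal T))]$. Choose a realization with total $W$ and apply (1). $\square$

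**Lemma 2.** *Consider the complete graph on $N\ge3$ players, with weights in $[1,1+\rho]$ and average weight $\bar w$. The equal split is in the core if $\rho\le N/(N-2)$ or if $\bar w\le1+1/\rho$.*

**Proof.** The equal split gives each player $\bar w(N-1)/2$. Suppose that a coalition of size $s$ can earn more than it receives. Then $2\le s\le N-1$. The coalition earns at most $(1+\rho)s(s-1)/2$. Its complement violates (1) and meets $(N-s)(N+s-1)/2$ edges, each of weight at least one. These two facts give

$$N+s-1<\bar w(N-1)<(1+\rho)(s-1).$$

Hence $\rho(s-1)>N$. It follows that $\rho>N/(N-2)$ and that $\bar w>1+s/(N-1)>1+1/\rho$. $\square$

**Theorem 1.** *If a game satisfying Assumption 1 has a stable policy of size one, and in particular if its robust core is non-empty, then*

$$\tau\le\frac1{3-2\mu}.$$

*For every $N\ge3$, the uniform game on the complete graph has a non-empty robust core at this value of $\tau$.*

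**Proof.** Take $W=1+\rho-\rho\mu$, and let $\mathbf x$ be the only member of $\mathcal X(W)$. Lemma 1 applies to every singleton, so $x_i\le\ell(I(i))$ for all $i$. Summing gives $W\le2$, that is, $\rho(1-\mu)\le1$. By (3), this is the stated bound.

On the complete graph we have $\mu=2/N$, and equality means $\rho=N/(N-2)$. By Lemma 2, equal shares belong to the robust core. $\square$

On the complete graph, condition (4) therefore certifies less than $2/(N-2)$, whereas the exact threshold of the uniform game is $N/(3N-4)$.

## 3 Sparse Network Games

A graph is *$d$-degenerate* if the players can be numbered so that each has at most $d$ neighbours with smaller numbers. Such networks arise when every entrant forms at most $d$ relationships with incumbents. They include all networks of maximum degree at most $d$, and all two-sided markets in which each buyer deals with at most $d$ sellers.

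Let $\theta=1.2564\ldots$ be the positive root of $\exp(\theta)=1+2\theta$, and put

$$b_d=\frac{\ln d-\frac32\ln\ln d}{\theta}.$$

**Theorem 2.** *There are absolute constants $C$ and $d_0$ such that the following hold for every $d\ge d_0$.*

*i) For every $M\ge1$ there is $\mu_0=\mu_0(d,M)>0$ with the following property. If a game on a $d$-degenerate graph satisfies Assumption 1, has $\mu\le\mu_0$, and has a stable policy of size $M$, then*

$$\tau\le\frac13-\frac{2b_d}{9d}+\frac Cd.$$

*ii) For every $n>d$ there is a uniform game on a $d$-degenerate bipartite graph with $\mu=1/n$, a non-empty robust core, and*

$$\tau\ge\frac13-\frac{2b_d}{9d}-\frac Cd.$$

The quantity $b_d$ enters through two tail estimates, which are proved in the Appendix.

**Lemma 3.** *The following hold for all sufficiently large $d$.*

*i) There are $\alpha\in(0,1/2)$ and $j\in\{1,\dots,d\}$ with $\mathbb P(\operatorname{Bin}(d,\alpha)\ge j)\ge\alpha$ and $j-2d\alpha\ge b_d-3$.*

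*ii) For every $\lambda\ge0$, a Poisson variable $Y$ with mean $\lambda$ satisfies*

$$\mathbb E\big[(Y-2\lambda-b_d-7)^+\big]\le\frac{\min\{\lambda,\lambda^2\}}{16d}.$$

### 3.1 Upper Bound for All Policies

A random set that contains every player with the same probability plays the role of a balanced collection in the Bondareva–Shapley theorem (see [13]). The next lemma shows that stability prevents such a set from spanning much weight, provided that most pairs of players are selected independently. With $\ell(\mathcal E)=1$, define the *mass* of player $i$ as

$$\pi_i=\ell(I(i))+r(I(i))/\rho.$$

We have $\pi(\mathcal N)=4$ and $\pi_i\le2\mu$.

**Lemma 4.** *Suppose $\rho\le1$ and there is a stable policy of size $M$. Let $\xi_1,\dots,\xi_N$ be Bernoulli variables with common mean $\alpha\in(0,1/2]$, and let $\mathcal T=\{i:\xi_i=1\}$. Suppose that, for every $i$, the players $k$ for which $\xi_k$ is not independent of $\xi_i$ have total mass at most $\zeta>0$. Then*

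$$\mathbb E\big[\ell(E(\mathcal T))\big]\le\alpha(1-\rho+2\rho\alpha)+4(M\zeta)^{1/3}.$$

**Proof.** Covariances of Bernoulli variables are at most $1/4$. Hence every vector with $\mathbf 0\le\mathbf z\le\boldsymbol\pi$ satisfies $\operatorname{Var}(z(\mathcal T))\le\frac14\pi(\mathcal N)\zeta=\zeta$. Put

$$t=(M\zeta)^{1/3},\qquad W=\max\{1,\ 1+\rho-2\rho\alpha-t\}.$$

Since $\rho\le1$, the variance bound applies to the vector with entries $r(I(i))$. By (2), it also applies to each $\mathbf x\in\mathcal X(W)$. Chebyshev's inequality shows that, outside an event of probability at most $(M+1)\zeta/t^2\le2t$, we have

$$r(I(\mathcal T))\le\sum_{i\in\mathcal T}r(I(i))\le2\rho\alpha+t\qquad\text{and}\qquad x(\mathcal T)\ge\alpha W-t,\quad\forall\,\mathbf x\in\mathcal X(W).$$

When these inequalities hold, $W\le1+\rho-r(I(\mathcal T))$, and Lemma 1 gives $\ell(I(\mathcal T))\ge\alpha W-t$. In all cases, $\ell(I(\mathcal T))\ge0$ and $\alpha W\le1$. Therefore

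$$\mathbb E\big[\ell(I(\mathcal T))\big]\ge\alpha W-3t\ge\alpha(1+\rho-2\rho\alpha)-4t.$$

By inclusion–exclusion on each edge, the left side equals $2\alpha-\mathbb E[\ell(E(\mathcal T))]$. $\square$

We now construct a random set that does span a large weight. We go through the players in order and select those most strongly linked to the players already selected. Greedy steps of this kind are familiar from dense-subgraph algorithms [7]. The earlier selections are dependent, but monotonicity makes this dependence work in our favour.

We use Harris's inequality [9], which states that bounded non-decreasing functions of independent random variables have non-negative covariance. The comparison (5) below is a special case of a result of Denuit, Dhaene and Ribas [4], and we include its short proof. In an acyclic directed graph, we count each vertex among its own ancestors and descendants.

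**Lemma 5.** *Let $\mathcal F\subseteq\mathcal E$ be oriented acyclically, with at most $d$ edges entering each player. Suppose $\alpha\in(0,1)$ and $\mathbb P(\operatorname{Bin}(d,\alpha)\ge j)\ge\alpha$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,1]$. There are Bernoulli variables $\xi_i$ with mean $\alpha$ such that $\xi_i$ depends only on the variables $\omega_h$ of the ancestors $h$ of $i$, and*

$$\mathbb E\Big[\sum_{(h,i)\in\mathcal F}\ell_{hi}\,\xi_h\xi_i\Big]\ge\alpha\,\frac jd\,\ell(\mathcal F).$$

**Proof.** We define the variables in topological order. For player $i$, let $Y_i=\sum_{h:(h,i)\in\mathcal F}\ell_{hi}\xi_h$. Choose constants $q_i\in\mathbb R$ and $p_i\in[0,1]$ with

$$\mathbb P(Y_i>q_i)+p_i\,\mathbb P(Y_i=q_i)=\alpha.$$

Set $\xi_i=1$ if $Y_i>q_i$, or if $Y_i=q_i$ and $\omega_i\ge1-p_i$. Otherwise set $\xi_i=0$. By induction, $\xi_i$ is a non-decreasing function of the variables $\omega_h$ of its ancestors. It has mean $\alpha$, and

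$$\mathbb E[\xi_iY_i]=\alpha q_i+\mathbb E[(Y_i-q_i)^+].$$

Let $Y_i'$ be obtained from $Y_i$ by replacing each $\xi_h$ with a new independent Bernoulli variable $\xi_h'$ of mean $\alpha$. We claim that

$$\mathbb E[\phi(Y_i)]\ge\mathbb E[\phi(Y_i')]\quad\text{for every convex }\phi.\tag{5}$$

Make the replacements one at a time. When $\xi_h$ is replaced, let $V$ be the sum of the other terms. Both $\xi_h$ and $\phi(V+\ell_{hi})-\phi(V)$ are non-decreasing functions of the independent variables $\boldsymbol\omega$ and $\boldsymbol\xi'$. By Harris's inequality,

$$
\begin{aligned}
\mathbb E[\phi(V+\ell_{hi}\xi_h)]&=\mathbb E[\phi(V)]+\mathbb E\big[\xi_h(\phi(V+\ell_{hi})-\phi(V))\big]\\
&\ge\mathbb E[\phi(V)]+\alpha\,\mathbb E\big[\phi(V+\ell_{hi})-\phi(V)\big]=\mathbb E[\phi(V+\ell_{hi}\xi_h')].
\end{aligned}
$$

This proves (5).

Add terms of weight zero so that $Y_i'$ involves exactly $d$ independent Bernoulli variables, and let $X$ be their unweighted sum. The variable $Z=\alpha\,\mathbb I\{X\ge j\}/\mathbb P(X\ge j)$ lies in $[0,1]$ and has mean $\alpha$. By symmetry, $\mathbb E[Z\xi_h']=\mathbb E[ZX]/d\ge\alpha j/d$. Using (5), we obtain

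$$\mathbb E[\xi_iY_i]\ge\alpha q_i+\mathbb E[(Y_i'-q_i)^+]\ge\mathbb E[ZY_i']\ge\alpha\,\frac jd\sum_{h:(h,i)\in\mathcal F}\ell_{hi}.$$

Summing over $i$ completes the proof. $\square$

Lemmas 4 and 5 cannot yet be combined, because one early selection may influence the whole network. We overcome this by applying Lemma 4 twice. The first application shows that stability itself lets us break all long directed paths while keeping edges of total weight almost $\rho$.

**Proposition 2.** *Let $d\ge1$, $j\in\{1,\dots,d\}$ and $\alpha>0$ satisfy*

$$\gamma:=j/d-2\alpha>0,\qquad\mathbb P(\operatorname{Bin}(d,\alpha)\ge j)\ge\alpha.$$

*For every $M\ge1$ and $\varepsilon\in(0,\gamma)$ there is $\mu_0>0$ such that every game on a $d$-degenerate graph with $\mu\le\mu_0$ and a stable policy of size $M$ has $\rho\le(1+\varepsilon)/(1+\gamma)$.*

**Proof.** The claimed bound is less than one. By shrinking, it is therefore enough to prove it when $\rho\le1$. Number the players as in the definition of degeneracy, and direct each edge towards its later end.

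*Step 1: bounding the length of paths.* Put $a=\varepsilon/16$, and choose an integer $H$ with $4(5M/H)^{1/3}\le a\varepsilon/8$. Assume $\mu\le1/(2H)$. Place player $i$ in block number

$$\max\{1,\lceil H(\pi_1+\dots+\pi_i)/4\rceil\}.$$

There are at most $H$ blocks. Each consists of consecutive players and has mass at most $4/H+2\mu\le5/H$.

Let $\mathcal E_0$ be the set of edges inside blocks. Select each block independently with probability $a$, and let $\mathcal T$ be the union of the selected blocks. Then $\mathbb E[\ell(E(\mathcal T))]\ge a\,\ell(\mathcal E_0)$. Lemma 4, with mean $a$ and $\zeta=5/H$, gives

$$\ell(\mathcal E_0)\le1-\rho+2a+\varepsilon/8=1-\rho+\varepsilon/4.$$

Delete $\mathcal E_0$. Every remaining edge leads to a later block, so each player now has at most $A=Hd^H$ ancestors.

*Step 2: isolating influential players.* Let $\mathcal D(h)$ be the set of descendants of $h$ in the remaining graph. Counting each player once for each of its ancestors gives $\sum_h\pi(\mathcal D(h))\le4A$. Hence at most $2A/\sqrt\mu$ players have $\pi(\mathcal D(h))>2\sqrt\mu$. Delete all edges at these players. This removes $\ell$-weight at most $\zeta:=2A\sqrt\mu$, so the set $\mathcal F$ of surviving edges satisfies

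$$\ell(\mathcal F)\ge\rho-\varepsilon/4-\zeta.$$

In $\mathcal F$, the descendants of any player have mass at most $2\sqrt\mu$. For the players just isolated, this holds because $\pi_h\le2\mu\le2\sqrt\mu$.

*Step 3: selecting a dense set.* Apply Lemma 5 to $\mathcal F$. The variables $\xi_i$ and $\xi_k$ are independent unless $i$ and $k$ have a common ancestor. For fixed $i$, such players $k$ have mass at most $A\cdot2\sqrt\mu=\zeta$. Lemmas 4 and 5 now give

$$\alpha\,\frac jd\,(\rho-\varepsilon/4-\zeta)\le\alpha(1-\rho+2\rho\alpha)+4(M\zeta)^{1/3}.$$

Since $j\le d$, it follows that

$$\rho(1+\gamma)\le1+\varepsilon/4+\zeta+4(M\zeta)^{1/3}/\alpha.$$

The number $A$ does not depend on the game. The right side is therefore at most $1+\varepsilon$ once $\mu$ is small enough. $\square$

### 3.2 A Matching Construction

For $n>d$, let $G_{n,d}$ be the bipartite graph with $n$ *sellers* and one *buyer* for each set of $d$ sellers. Each buyer is joined to the sellers in its set. Numbering the sellers first shows that the graph is $d$-degenerate. A seller meets a fraction $1/n$ of the edges, and a buyer meets a fraction $1/\binom nd\le1/n$. A uniform game on this graph thus has $\mu=1/n$.

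**Proposition 3.** *Let $d$ be sufficiently large, and put $\eta=(b_d+307)/d$ and $\rho=1-\eta$. For any $n>d$, consider $G_{n,d}$ with all weights in $[1,1+\rho]$. Let $\mathbf y$ divide the share $1/(1+\rho)$ equally among the sellers and the share $\rho/(1+\rho)$ equally among the buyers. Then $\mathbf y$ belongs to the robust core.*

**Proof.** We take $d$ large enough that Lemma 3 holds and $0<\eta\le1/\sqrt d\le1/26$. Let $\mathcal T$ contain a fraction $\alpha$ of the sellers and a fraction $\beta$ of the buyers. Put

$$s=\alpha+\beta,\qquad\psi=\frac{|E(\mathcal T)|}{|\mathcal E|},\qquad f=\frac{|I(\mathcal T)|}{|\mathcal E|}=s-\psi,\qquad g=y(\mathcal T)=\frac{\alpha+\rho\beta}{1+\rho}.$$

Constraint (1) reads $g\cdot w(\mathcal E\setminus I(\mathcal T))\le(1-g)\,w(I(\mathcal T))$. It holds for all realizations if

$$(1+\rho)\,g\,(1-f)\le(1-g)f.\tag{6}$$

Choose a buyer uniformly at random. Let $Z$ indicate that this buyer belongs to $\mathcal T$, and let $X$ count its sellers in $\mathcal T$. Then $\mathbb E[Z]=\beta$ and $\mathbb E[ZX]=d\psi$. The variable $X$ is hypergeometric, with mean $\lambda=d\alpha$ and variance at most $d\alpha(1-\alpha)$.

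**Case 1: $s\ge11/\sqrt d$.** Write $\bar\alpha=1-\alpha$, $\bar\beta=1-\beta$ and $\chi=\psi-\alpha\beta$. Since $\chi=\operatorname{Cov}(Z,X)/d$, the Cauchy–Schwarz inequality gives

$$\chi\le\sqrt{\alpha\bar\alpha\beta\bar\beta/d}.\tag{7}$$

We have $1-f=\bar\alpha\bar\beta+\chi$. After multiplication by $1+\rho$, inequality (6) becomes

$$\chi\big[(1+\rho)(\alpha+\rho\beta)+\bar\alpha+\rho\bar\beta\big]\le(\bar\alpha+\rho\bar\beta)(1-\bar\alpha\bar\beta)-(1+\rho)(\alpha+\rho\beta)\bar\alpha\bar\beta.$$

The bracket on the left equals $1+\rho+\rho(\alpha+\rho\beta)$, which lies in $[0,4]$. Using $1-\bar\alpha\bar\beta=\beta+\bar\beta\alpha=\alpha+\bar\alpha\beta$, we find that the right side equals

$$\bar\alpha\beta(1-\rho^2\bar\beta)+\rho\bar\beta\alpha^2\ \ge\ \rho(\bar\alpha\beta^2+\bar\beta\alpha^2).$$

Since $\rho\ge4/5$, it suffices to show that

$$5\chi\le\bar\alpha\beta^2+\bar\beta\alpha^2.\tag{8}$$

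If $\alpha\beta\ge7/d$, the right side of (8) is at least

$$2\alpha\beta\sqrt{\bar\alpha\bar\beta}\ge2\sqrt7\,\sqrt{\alpha\bar\alpha\beta\bar\beta/d},$$

and (8) follows from (7). If $\alpha\beta<7/d$, then (7) gives $5\chi<14/d$. In this case the smaller of $\alpha$ and $\beta$ is at most $1/2$, and the larger is at least $s/2$. The right side of (8) is then at least $s^2/8>15/d$.

**Case 2: $s<11/\sqrt d$.** Since $(1+\rho)g=s-\eta\beta$, inequality (6) is equivalent to

$$\psi\le\frac{\eta\beta+\rho gs}{1+\rho g}.\tag{9}$$

Put $\nu=2\eta+s$, so that $\nu\le13/\sqrt d\le1/2$. Because $\rho s/2\le g\le s$, the right side of (9) is at least

$$\frac{\rho^2(\eta\beta+s^2/2)}{1+s}\ge(1-\nu)\Big(\beta(\eta+2\alpha)+\frac{(\alpha-\beta)^2}{2}\Big).$$

We also have $\nu(\eta+2\alpha)\le13\cdot23/d=299/d$. Set

$$q=2\lambda+d\eta-300=2\lambda+b_d+7.$$

Then $d$ times the right side of (9) is at least

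$$\beta q+\beta+\frac{d(\alpha-\beta)^2}{4}\ge\beta q+\frac{\min\{\lambda,\lambda^2\}}{16d}.\tag{10}$$

For the last inequality, use the term $\beta$ when $\beta\ge\alpha/2$ and the quadratic term otherwise.

On the other hand,

$$d\psi=\mathbb E[ZX]\le\beta q+\mathbb E[(X-q)^+].$$

The expectation of a continuous convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement (Hoeffding [10, Theorem 4]). We may therefore replace $X$ by a sum of $d$ independent Bernoulli variables of mean $\alpha$. Each of these may in turn be replaced by an independent Poisson variable of mean $\alpha$, because a convex function satisfies $\phi(k)\ge\phi(0)+k(\phi(1)-\phi(0))$ at all integers $k\ge0$. Lemma 3(ii) now shows that $d\psi$ is at most the right side of (10). This proves (9). $\square$

**Proof of Theorem 2.** Take $\alpha$ and $j$ from Lemma 3(i), and apply Proposition 2 with $\varepsilon=1/d$. For large $d$ and sufficiently small $\mu$, a stable policy of size $M$ forces

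$$\rho\le\frac{d+1}{d+b_d-3}\le1-\frac{b_d-5}{d}.$$

Proposition 3 gives a non-empty robust core at $\rho=1-(b_d+307)/d$. By (3), the value $\rho=1-\eta$ corresponds to $\tau=1/3-2\eta/9+O(\eta^2)$. Both parts follow because $b_d^2=o(d)$. $\square$

## 4 Stable Policies beyond One Third

Every realization has a core allocation, so stability can always be restored by verifying enough about the weights. We now quantify the information needed when the error exceeds $1/3$.

**Theorem 3.** *Let $0<\varepsilon\le1/100$.*

*i) In every game satisfying Assumption 1 with $\tau\ge1/3+\varepsilon$, every stable policy has size at least $\frac12\exp(\varepsilon^2/(4\mu))$.*

*ii) For the uniform game on the complete graph with $N\ge20$ and $\tau=1/3+\varepsilon$, the smallest size $M^*$ of a stable policy satisfies*

$$\tfrac12\exp(\varepsilon^2N/8)\le M^*\le2N\exp(1600\,\varepsilon^2N).$$

*In particular, $\log_2M^*=\Theta(\varepsilon^2N)$ when $\varepsilon^2N\ge\ln N$.*

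**Proof.** By shrinking, we may assume $\tau=1/3+\varepsilon$. Then $\rho=1+\eta\le2$, where $\eta=9\varepsilon/(2-3\varepsilon)$ lies between $4.5\varepsilon$ and $5\varepsilon$.

i) Scale so that $\ell(\mathcal E)=1$, and take $W=2+\eta/2$. For $\mathbf x\in\mathcal X(W)$, let

$$\mathcal O(\mathbf x)=\{i:x_i>\ell(I(i))\}.$$

The differences $x_i-\ell(I(i))$ sum to $\eta/2$. By (2), each is at most $2\mu$. Hence $|\mathcal O(\mathbf x)|\ge\eta/(4\mu)$.

Put each player in $\mathcal T$ independently with probability $\eta/16$. Then $\mathbb E[r(I(\mathcal T))]\le\eta/4$, so $r(I(\mathcal T))\le\eta/2$ with probability at least $1/2$. On this event, Lemma 1 gives some $\mathbf x\in\mathcal X(W)$ with $\mathcal T\cap\mathcal O(\mathbf x)=\emptyset$. For a policy of size $M$, the union bound yields

$$\frac12\le M\Big(1-\frac\eta{16}\Big)^{\eta/(4\mu)}\le M\exp\Big(-\frac{\eta^2}{64\mu}\Big)\le M\exp\Big(-\frac{\varepsilon^2}{4\mu}\Big).$$

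ii) The lower bound is part i) with $\mu=2/N$. For the upper bound, we pay everyone the same base amount and divide the remainder within a small group. Scale the intervals to $[1,2+\eta]$, and put

$$m=\binom N2,\qquad k=\lceil4\eta N\rceil\le20\varepsilon N+1\le N/4.$$

We first need a family $\mathcal H$ of $k$-element sets such that every set of at most $k$ players is disjoint from some member. The standard random construction of covering designs provides one. A random $k$-set misses a given $k$-set with probability at least

$$\Big(1-\frac{k}{N-k}\Big)^k\ge\exp\Big(-\frac{k^2}{N-2k}\Big)\ge\exp(-2k^2/N).$$

With $\lceil N\exp(2k^2/N)\rceil$ independent draws, the probability that some $k$-set meets all the drawn sets is at most $2^N\exp(-N)<1$. Since $2k^2/N\le1600\varepsilon^2N+4/N$, a suitable family exists with $|\mathcal H|\le2N\exp(1600\varepsilon^2N)$.

If $W\le(2-\eta)m$, we list only the equal split. It is stable by Lemma 2, since $2-\eta\le1+1/\rho$. Otherwise, put $R=W-(2-\eta)m\in(0,2\eta m]$ and list the allocations

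$$x_i^{\mathcal B}=\frac{(2-\eta)m}{N}+\frac Rk\,\mathbb I\{i\in\mathcal B\},\qquad\mathcal B\in\mathcal H.$$

Fix a realization with this total. Call player $i$ *weak* if $\sum_{e\in I(i)}(w_e-1)<(N-1)/2$. For a weak player, the deficit $\sum_{e\in I(i)}(2+\eta-w_e)$ exceeds $(N-1)/2$. All deficits are non-negative, and their sum is

$$2\big((2+\eta)m-W\big)<2\eta N(N-1).$$

There are thus at most $k$ weak players, and some $\mathcal B\in\mathcal H$ contains none of them.

We have $R/k\le(N-1)/4$. For each $i\in\mathcal B$, we can therefore choose amounts $c_{ie}\in[0,(w_e-1)/2]$, $e\in I(i)$, that sum to $R/k$. Subtract all these amounts from the corresponding edge weights. Each edge has two ends, so the resulting weights $\mathbf w'$ remain in $[1,2+\eta]$. Their average is $2-\eta$, so Lemma 2 applies to them. Every coalition $\mathcal S$ then satisfies

$$w(E(\mathcal S))\le w'(E(\mathcal S))+\frac Rk|\mathcal S\cap\mathcal B|\le\frac{(2-\eta)m}{N}|\mathcal S|+\frac Rk|\mathcal S\cap\mathcal B|=x^{\mathcal B}(\mathcal S).$$

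Since $x^{\mathcal B}(\mathcal N)=W$, this allocation belongs to $\operatorname{core}(\mathbf w)$. $\square$

## 5 Conclusion

For network games with non-negative weights and vanishing player size, the best networks tolerate a relative error of one third, far more than the minimum-cut condition certifies. For $d$-degenerate networks with $d$ large, we have located the corresponding limit up to $O(1/d)$. Fixed shares reach both limits to the stated accuracy, so side payments and nonlinear sharing rules cannot raise them. At any fixed error above one third, stability requires a number of verified bits of order at least $1/\mu$.

These results concern the best networks in each class, and a particular network may tolerate much less. We have not optimized the constants in the error terms. Theorem 2(i) also applies to networks of maximum degree $d$, but the sellers in our construction have large degree. The sharp limit under a maximum-degree constraint remains open, as does the extension of Theorem 2 to negative weights.

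## References

[1] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

[2] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, 3rd edition, 1968.

[3] X. Deng and C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2):257–266, 1994.

[4] M. Denuit, J. Dhaene, and C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics*, 28(3):305–308, 2001.

[5] X. V. Doan and T.-D. Nguyen. Robust stable payoff distribution in stochastic cooperative games. Preprint, arXiv:1403.5906, version of March 2014.

[6] X. V. Doan and T.-D. Nguyen. Technical note—Robust newsvendor games with ambiguity in demand distributions. *Operations Research*, 68(4):1047–1062, 2020.

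[7] U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

[8] M. Grabisch and S. Lorenzini. Cooperative games with uncertainty: a survey. arXiv:2603.00211, 2026.

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56(1):13–20, 1960.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] G. Pantazis, F. Fele, F. Fabiani, S. Grammatico, and K. Margellos. Probably approximately correct stability of allocations in uncertain coalitional games with private sampling. arXiv:2312.08573, 2023.

[12] A. Sakr, A. Araldo, T. Chahed, and D. Kofman. Co-investment under revenue uncertainty based on stochastic coalitional game theory. arXiv:2510.14555, 2025.

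[13] L. S. Shapley. On balanced sets and cores. *Naval Research Logistics Quarterly*, 14(4):453–460, 1967.

[14] J. Suijs, P. Borm, A. De Waegenaere, and S. Tijs. Cooperative games with stochastic payoffs. *European Journal of Operational Research*, 113(1):193–205, 1999.

[15] J. Timmer, P. Borm, and S. Tijs. Convexity in stochastic cooperative situations. *International Game Theory Review*, 7(1):25–42, 2005.

## 6 Appendix

### Proof of Lemma 3

Put $K=\exp(\theta)=3.5128\ldots$ and $p_\lambda(k)=\exp(-\lambda)\lambda^k/k!$. The identity $K-1=2\theta$ and the definition of $b_d$ give

$$p_\lambda(k)=K^{-(k-2\lambda)}p_{K\lambda}(k),\qquad K^{-b_d}=\frac{(\ln d)^{3/2}}{d}.\tag{11}$$

Stirling's bounds [2, Section II.9] give

$$\frac{\exp(-1)}{\sqrt k}\le p_k(k)\le\frac1{\sqrt{2\pi k}},\qquad k\ge1.$$

It follows that $\max_kp_t(k)\le1/\sqrt t$ for all $t>0$. This is trivial for $t<1$. For $t\ge1$, the maximum occurs at $k=\lfloor t\rfloor\ge t/2$, and $p_t(k)\le p_k(k)$.

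i) Take

$$j=\Big\lfloor\frac{K(b_d-2)}{K-2}\Big\rfloor,\qquad\lambda=\frac jK,\qquad\alpha=\frac\lambda d.$$

Then $b_d-3\le j-2\lambda\le b_d-2$. Since $K/(\theta(K-2))<2$, for large $d$ we have $1\le j\le2\ln d$ and $\alpha\le(\ln d)/d$. By (11),

$$p_\lambda(j)\ge K^2\cdot\frac{(\ln d)^{3/2}}{d}\cdot\frac{\exp(-1)}{\sqrt{2\ln d}}\ge\frac{3\ln d}{d}\ge3\alpha.$$

Moreover, $j^2/d\to0$ as $d\to\infty$, and so

$$\frac{\mathbb P(\operatorname{Bin}(d,\alpha)=j)}{p_\lambda(j)}=\exp(\lambda)(1-\alpha)^{d-j}\prod_{i=0}^{j-1}\Big(1-\frac id\Big)\longrightarrow1.$$

Thus $\mathbb P(\operatorname{Bin}(d,\alpha)\ge j)\ge\alpha$ for large $d$.

ii) Put $q=2\lambda+b_d+7$. Suppose first that $\lambda\ge(\ln d)/26$, so that $\lambda\ge1$ for large $d$. We have

$$\sum_{k>q}(k-q)K^{-(k-q)}\le\sum_{i\ge0}(i+1)K^{-i}<2.$$

Hence, by (11),

$$
\begin{aligned}
\mathbb E[(Y-q)^+]&=K^{-b_d-7}\sum_{k>q}(k-q)K^{-(k-q)}p_{K\lambda}(k)\\
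&\le\frac{2(\ln d)^{3/2}}{K^7d\sqrt\lambda}\le\frac{2\cdot26^{3/2}}{K^7}\cdot\frac\lambda d\le\frac{\lambda}{16d}.
\end{aligned}
$$

The last step uses $2\cdot26^{3/2}<266$ and $K^7>6000$.

Suppose next that $\lambda<(\ln d)/26$. For integers $k\ge0$, we have $(k-q)^+\le k(k-1)\,\mathbb I\{k\ge b_d+2\}$. Markov's inequality for $K^{2Y}$, together with $K^2-1<13$, gives

$$\mathbb E[(Y-q)^+]\le\lambda^2\,\mathbb P(Y\ge b_d)\le\lambda^2K^{-2b_d}\exp\big(\lambda(K^2-1)\big)\le\lambda^2\,\frac{(\ln d)^3}{d^{3/2}}.$$

Here $\lambda^2\le\min\{\lambda,\lambda^2\}\ln d$. The claim follows because $(\ln d)^4/\sqrt d\le1/16$ for large $d$. $\square$
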